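# Confidence Levels of the Radial Gradient-Error Bound for Random Sample Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial bound estimates the error of a simplex gradient by the gradient Lipschitz constant times the circumradius of the sample set. It is an approximate bound, known to fail for some sample sets. In this paper, we ask how often it holds when the sample points are drawn at random. We find the limit law of the ratio of the error to the bound as the dimension grows. The law depends on the function and the sampling distribution through only two numbers. For Gaussian points and a safety factor $\kappa>1$, the worst-case probability of validity over all functions with Lipschitz gradient tends to exactly $\kappa^2/(1+\kappa^2)$. Without a safety factor, the worst case over quadratic functions tends to $1/2$ for Gaussian points, $2/7$ in a box, and $0$ in a ball. For Gaussian points, we also bound the failure probability by $C/\kappa^2$ in every dimension, with $C$ an absolute constant. Finally, we show that selecting sample sets for their small radial bound can destroy its reliability.

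## 1 Introduction

Many methods of derivative-free optimization (DFO) replace the gradient of a function on $\mathbb R^n$ by the *simplex gradient*, that is, the gradient of its affine interpolant at $n+1$ sample points. The standard estimate of the resulting error is the *delta bound* of Conn et al. [4]. Marchetti and Bonvin [11] improved it to the *square column bound*, and observed that both can be far larger than the error.

As a remedy, they proposed *approximate* bounds, which are allowed to fail occasionally. Their main example is the *radial bound* $T_r=Lr$ of [12], where $L$ is the gradient Lipschitz constant and $r$ is the circumradius of the sample set. They proved that it is valid when the edges at the reference point are orthogonal. They also tested it on random sample sets in a box, for one quadratic function of five variables, and found it valid in 87.8% of the trials.

This experiment raises a question that does not seem to have been studied: *what confidence level does the radial bound actually have?* In particular, one would like to know how the level depends on the function and on the sampling region, and whether a safety factor that is independent of $n$ can bring it close to one.

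In the plane, the circumradius controls the gradient error up to a constant, as is known from finite-element analysis [9, 15]. This is false for flat tetrahedra [15], so a probabilistic statement is needed. Berahas et al. [1] give probabilistic guarantees for smoothed gradients, but their interpolation bound is a deterministic one of the delta type. Circumspheres of random points in a ball are studied in [10], without reference to interpolation.

The closest tools come from random matrix theory. For Gaussian points and data independent of the points, interpolation coefficients are described by the classical inverse Wishart law. Edelman [8] found the law of the least singular value of a Gaussian matrix, and Tao and Vu [16] proved its universality. Nguyen and Vu [14] showed that the normal vector of a random hyperplane has asymptotically Gaussian coordinates. These results concern matrices with independent entries. Here, the data are nonlinear functions of the sample points, and we need the joint law of two interpolants on the same points.

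In this paper, we derive this joint law and obtain a closed formula for the limiting confidence level (Theorem 1). Minimizing over functions gives the sharp values in Table 1 (Theorems 2 and 3). For Gaussian points, we also prove a guarantee that holds in every dimension (Theorem 4). The radial bound with a fixed safety factor thereby becomes a rigorous confidence bound, and it is smaller than the strict bounds of [4, 11] by a factor of order at least $n$.

**Table 1.** Limit of the worst-case probability that the error is at most $\kappa T_r$.

| Sampling | Functions | Limit | At $\kappa=1$ | $\kappa$ for 95% |
|---|---|---|---|---|
| Gaussian | all, $\kappa>1$ | $\kappa^2/(1+\kappa^2)$ | not covered | 4.36 |
| Gaussian | quadratic, $\kappa\ge1$ | $\kappa^2/(1+\kappa^2)$ | $1/2$ | 4.36 |
| Box | quadratic, $\kappa\ge1$ | $2\kappa^2/(5+2\kappa^2)$ | $2/7$ | 6.89 |
| Ball | quadratic, any $\kappa$ | $0$ | $0$ | none |

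Section 2 collects preliminary material. Section 3 derives the limit law, and Section 4 the worst-case levels. Section 5 compares other bounds and other ways of choosing the sample set, and Section 6 concludes. The random matrix results are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The symbol $\Rightarrow$ denotes convergence in law, and $O_P,o_P$ denote orders in probability. Constants $C,C_p$ may change from line to line. They do not depend on $n$ or $f$.

The sample points are $u_0,\dots,u_n$, and $U=[u_1-u_0,\dots,u_n-u_0]$. The simplex gradient of data $y_0,\dots,y_n$ is
$$g[y]=U^{-\mathsf T}(y_1-y_0,\dots,y_n-y_0)^{\mathsf T}.$$
For a function, the data are its values at the sample points. The truncation error is $\epsilon_t(u)=g[f]-\nabla f(u)$. It does not change when an affine function is added to $f$.

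Let $u_c$ be the circumcenter and $q(u)=\frac12\|u\|^2$. As noted in [11], $g[q]=u_c$, and hence
$$T_r=L\,\|g[q]-\nabla q(u_0)\|.\tag{1}$$

### 2.2 Assumptions and Definitions

**Assumption 1 (Random Sample Set).** The sample points are independent copies of a random vector $x$ that has a density, mean zero, and identity covariance. For a constant $K$ independent of $n$, the Poincaré inequality $\operatorname{Var}h(x)\le K\,\mathbb E\|\nabla h(x)\|^2$ holds for all locally Lipschitz $h$.

This covers the standard *Gaussian* law and the uniform laws on the *box* $[-\sqrt3,\sqrt3]^n$ and on the *ball* of radius $\sqrt{n+2}$. For these, the inequality is classical. By [3, Theorem 1.1], one absolute $K$ serves for all log-concave laws with mean zero and identity covariance.

**Assumption 2 (Lipschitz Gradient).** The function $f$ is deterministic and twice continuously differentiable, with $\|\nabla^2f\|\le L$, on a convex set that contains $x$ almost surely.

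**Definition 1 (Confidence Level).** For a *safety factor* $\kappa>0$, let
$$\Psi_f(\kappa)=\mathbb P\bigl(\|\epsilon_t(u_0)\|\le\kappa T_r\bigr).$$

The ratio $\|\epsilon_t(u_0)\|/T_r$ is invariant under translations and dilations of the variables. The position and size of the sampling region are therefore immaterial. In all proofs, we take $L=1$.

**Definition 2 (Curvature Coefficients).** Let $\xi$ and $\eta$ be the residuals of $f/L$ and $q$ after subtracting their best affine approximations in mean square. Let $\sigma=\|\eta(x)\|_2$. The coefficients $a\in\mathbb R$ and $b\ge0$ are defined by
$$\xi=a\eta+\xi_\perp,\qquad \mathbb E[\eta\,\xi_\perp]=0,\qquad b=\|\xi_\perp\|_2/\sigma .$$

Thus, $a$ measures the part of the curvature that the circumsphere detects, and $b$ measures the rest.

**Assumption 3 (Radial Spread).** There is a constant $c_0>0$ such that $\sigma^2\ge c_0n$.

We have $\sigma^2=n/2$ for the Gaussian law and $\sigma^2=n/5$ for the box. The ball violates Assumption 3 and is treated separately.

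**Definition 3 (Admissible Data).** A random vector $y\in\mathbb R^\ell$, $\ell\in\{1,2\}$, which may depend on $x$, is *admissible* if $w=(1,x,y)$ satisfies $\mathbb E[ww^{\mathsf T}]=I$, and $\|y\|_p\le C_p$ for every $p$. The pairs $(u_j,y_j)$ are then taken to be independent copies of $(x,y)$.

Throughout, $\omega$ is a uniform random sign independent of $x$.

### 2.3 Implications of the Assumptions

We use two known consequences of Assumption 1. First, for $p\ge2$ (see [13, Section 2]),
$$\|h(x)-\mathbb Eh(x)\|_p\le C_p\|\nabla h(x)\|_p.\tag{2}$$
Second, by [5, Theorem 2.4], there is a matrix-valued function $\tau$, called a Stein kernel, such that
$$\mathbb E[x\,h(x)]=\mathbb E[\tau(x)\nabla h(x)],\qquad \mathbb E\|\tau(x)\|_F^2\le Kn,\tag{3}$$
for all smooth bounded $h$ with bounded gradient.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $p\ge2$.*

(i) *For admissible data and every square matrix $B$, we have $\|w^{\mathsf T}Bw-\operatorname{tr}B\|_p\le C_p\|B\|_F$.*

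(ii) *We have $\|\xi\|_p+\|\nabla\xi\|_p\le C_p\sqrt n$, and likewise for $\eta$.*

(iii) *For the Gaussian law, $a^2+b^2\le1$.*

**Proof.** (i) By (2), $\|v^{\mathsf T}x\|_p\le C_p\|v\|$. Summing squares over the rows of a matrix $M$ gives $\|Mx\|_p\le C_p\|M\|_F$. Another use of (2) gives $\|x^{\mathsf T}Mx-\operatorname{tr}M\|_p\le C_p\|M\|_F$. The remaining terms of $w^{\mathsf T}Bw$ involve the at most three entries of $(1,y)$, and Hölder's inequality bounds them.

(ii) Each $\partial_if$ is 1-Lipschitz, so (2) gives $\|\nabla f-\mathbb E\nabla f\|_p\le C_p\sqrt n$. By (2) again, $h=f-\mathbb Ef-(\mathbb E\nabla f)^{\mathsf T}x$ satisfies $\|h\|_p\le C_p\sqrt n$. Finally, $\xi=h-v^{\mathsf T}x$ with $\|v\|\le\|h\|_2$.

(iii) The function $\xi$ has Hermite components $\xi_j$ only in degrees $j\ge2$. Hence,
$$\|\xi\|_2^2\le\tfrac12\sum_jj(j-1)\|\xi_j\|_2^2=\tfrac12\mathbb E\|\nabla^2f\|_F^2\le n/2=\sigma^2.\qquad\square$$

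In particular, the scalar data
$$y_\pm=\frac{\xi\pm\sqrt n\,\omega}{(\|\xi\|_2^2+n)^{1/2}}\tag{4}$$
are admissible, and $\xi$ is a multiple of $y_++y_-$ with a coefficient of order $\sqrt n$.

### 2.4 Deterministic Validity of the Radial Bound

We will need a crude form of the known planar estimate [9, 15].

**Lemma 2.** *If $n\le2$, then $\|\epsilon_t(u_0)\|\le4T_r$ for every affinely independent sample set.*

**Proof.** For $n=1$, Taylor's theorem gives the bound $T_r$. For $n=2$, let $\lambda$ be the length of the longest side and $\vartheta$ the opposite angle. At the vertex with this angle, the error has components of size at most $\lambda/2$ along both unit edge directions. Its norm is therefore at most $\lambda/\sin\vartheta=2r$. Moving to another vertex adds at most $\lambda\le2r$. $\square$

**Example 1.** Take the points $(\pm1,0,t)$ and $(0,\pm1,-t)$, and $f(x)=(x_1^2-x_2^2)/2$. Then $T_r=\sqrt{1+t^2}$, while $g[f]=(0,0,1/(2t))$. Letting $t\to0$ shows that no safety factor works for all sample sets in $\mathbb R^3$.

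## 3 Distribution of the Gradient Error

### 3.1 Joint Law of Two Simplex Gradients

By (1), the error and the radial bound come from interpolating two functions on the same points. We therefore start with the joint law of two simplex gradients.

Let $Z_1,Z_2,R$ be independent, with $Z_1,Z_2$ standard normal, $R>0$, and $R^2$ chi-squared with two degrees of freedom. Put
$$\zeta=(Z_1+iZ_2)/R.$$

**Lemma 3.** *Let Assumption 1 hold, and let $(y^{(1)},y^{(2)})$ be admissible. As $n\to\infty$, the Gram matrix of $g[y^{(1)}]/\sqrt n$ and $g[y^{(2)}]/\sqrt n$ converges in law to the symmetric matrix $\Gamma$ defined by*
$$(s,t)\,\Gamma\,(s,t)^{\mathsf T}=|s+t\zeta|^2/Z_2^2,\qquad s,t\in\mathbb R.\tag{5}$$
*The law of $\Gamma$ has a density, and both diagonal entries are distributed as $1/Z_2^2$.*

**Proof.** Let $c_i+g[y^{(i)}]^{\mathsf T}u$ be the two interpolants. The space $W_2$ orthogonal to all the vectors $(1,u_j,y_j)$ has the basis
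$$N_1=(-c_1,\,-g[y^{(1)}],\,1,\,0),\qquad N_2=(-c_2,\,-g[y^{(2)}],\,0,\,1).$$
By Theorem A.1, the Gram matrix of $N_1/\sqrt n$ and $N_2/\sqrt n$ converges in law to the inverse Wishart matrix $(GG^{\mathsf T})^{-1}$. Here, $G$ is a $2\times2$ standard Gaussian matrix.

Let $P_2$ be the projector onto $W_2$ and $e$ the first coordinate vector. Then $|c_i|\le\|P_2e\|\,\|N_i\|$, and $\|P_2e\|\to0$ in probability by Lemma A.1. The intercepts are thus negligible, and so are the last two entries.

Rotate the plane so that the second row of $G$ is $(R,0)$, and call the first row $-(Z_1,Z_2)$. Inverting $GG^{\mathsf T}$ gives (5). $\square$

### 3.2 Confidence Level of the Radial Bound

Under Assumption 3, the coefficients $a,b$ are bounded by Lemma 1(ii). They therefore converge along subsequences.

**Theorem 1.** *Let Assumptions 1–3 hold for a sequence of functions and sampling laws with $n\to\infty$. Suppose that the curvature coefficients converge to $(a,b)$. Then*
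$$\left(\frac{T_r}{L\sigma\sqrt n},\ \frac{\|\epsilon_t(u_0)\|}{T_r}\right)\ \Rightarrow\ \left(\frac1{|Z_2|},\ |a+b\zeta|\right).\tag{6}$$
*If $b>0$, then for every $\kappa>0$,*
$$\Psi_f(\kappa)\ \to\ F(a,b,\kappa):=\frac12+\frac{\kappa^2-a^2-b^2}{2\sqrt{(\kappa^2-a^2-b^2)^2+4\kappa^2b^2}}.\tag{7}$$

**Proof.** Write $a_n,b_n$ for the coefficients in dimension $n$. By (1) and Lemma 1(ii),
$$T_r=\|g[\eta]\|+O_P(\sqrt n),\qquad \epsilon_t(u_0)=a_ng[\eta]+g[\xi_\perp]+O_P(\sqrt n).$$
The remainders are $o_P(\sigma\sqrt n)$ by Assumption 3.

If $b>0$, the pair $(\eta/\sigma,\ \xi_\perp/(b_n\sigma))$ is admissible, and (6) follows from Lemma 3.

If $b=0$, fix $t>0$ and apply Lemma 3 with the second component $(\xi_\perp/\sigma\pm t\omega)/\sqrt{b_n^2+t^2}$. This gives the limit of $T_r$. For each sign, it also gives $\|g[\xi_\perp/\sigma\pm t\omega]\|/\sqrt n\Rightarrow t/|Z_2|$. Averaging the two vectors and letting $t\to0$ shows that $g[\xi_\perp]=o_P(\sigma\sqrt n)$. Thus, (6) holds again.

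For (7), note that $\zeta$ is distributed as a ratio $\zeta_1/\zeta_2$ of independent standard complex Gaussians. We need the probability that the Hermitian form
$$\kappa^2|\zeta_2|^2-|a\zeta_2+b\zeta_1|^2$$
is nonnegative. Its eigenvalues $\lambda_+>0>\lambda_-$ have sum $\kappa^2-a^2-b^2$ and product $-\kappa^2b^2$. By unitary invariance, the form is distributed as $\lambda_+E_1+\lambda_-E_2$, with $E_1,E_2$ independent standard exponentials. The probability is therefore $\lambda_+/(\lambda_+-\lambda_-)$, which is (7). $\square$

**Remark 1 (Measurement noise).** Suppose that the evaluations carry independent copies of a centered noise $v$, independent of the points, with $\|v\|_p\le C_pL\sqrt n$ for all $p$. Add $v/L$ to the data $\xi_\perp$ in the proof. Theorem 1 then holds for the total gradient error, with $b^2$ replaced by $b^2+\mathbb Ev^2/(L\sigma)^2$.

## 4 Worst-Case Confidence Levels

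A user who knows only $L$ cannot compute $a$ and $b$. We now determine the level that can be guaranteed in this situation.

### 4.1 Gaussian and Box Sampling

**Theorem 2.** *Let $L>0$ be given. All infima are over functions that satisfy Assumption 2.*

(i) *For Gaussian sampling and $\kappa>1$,*
$$\lim_{n\to\infty}\ \inf_f\Psi_f(\kappa)=\frac{\kappa^2}{1+\kappa^2}.$$

(ii) *Let $\nu=1$ for Gaussian sampling and $\nu=2/5$ for the box. For $\kappa\ge1$,*
$$\lim_{n\to\infty}\ \inf_{f\text{ quadratic}}\Psi_f(\kappa)=\frac{\nu\kappa^2}{1+\nu\kappa^2}.$$

*In each case, the limit is attained by $f(x)=L\sum_{i\le n/2}x_{2i-1}x_{2i}$.*

**Proof.** The proof has three steps.

**1.** Suppose that $a^2+\nu b^2\le1$, $b>0$, and $\nu\le1\le\kappa$. The function $F$ is increasing in the quantity
$$\frac{\kappa^2-a^2-b^2}{2\kappa b}\ \ge\ \frac{\kappa^2-1-(1-\nu)b^2}{2\kappa b}.$$
The right side is nonincreasing in $b$, and $b\le\nu^{-1/2}$. Hence,
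$$F(a,b,\kappa)\ge F(0,\nu^{-1/2},\kappa)=\frac{\nu\kappa^2}{1+\nu\kappa^2}.\tag{8}$$

For the lower bound in (i), take any sequence of functions and a subsequence on which the coefficients converge. Lemma 1(iii) gives $a^2+b^2\le1$. If $b>0$, apply (7) and (8). If $b=0$, the ratio in (6) tends to $|a|\le1<\kappa$, so $\Psi_f(\kappa)\to1$.

**2.** Let $f(x)=\frac12x^{\mathsf T}Hx$ with $H$ symmetric and $\|H\|\le1$. For both laws, $\mathbb Ex_1^4=1+2\nu$, so
$$\operatorname{Var}f(x)=\tfrac12\Bigl(\nu\sum_iH_{ii}^2+\sum_{i\ne j}H_{ij}^2\Bigr).$$
By symmetry, $f$ is uncorrelated with linear functions. It follows that $a=\operatorname{tr}H/n$ and $\xi_\perp=\frac12x^{\mathsf T}H_0x$, where $H_0=H-aI$. Moreover,
$$nb^2=\sum_i(H_{ii}-a)^2+\frac1\nu\sum_{i\neq j}H_{ij}^2.\tag{9}$$
Consequently,
$$\|H_0\|_F^2\le nb^2\le\|H_0\|_F^2/\nu\le n(1-a^2)/\nu,$$
and (8) applies whenever $b>0$.

The function named in the theorem has $a=0$ and $b^2\to1/\nu$. Theorem 1 then gives the upper bounds in both (i) and (ii).

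**3.** It remains to prove the lower bound in (ii). If $b=0$, then $f=aq$ and the radial bound always holds. For any sequence of quadratics with $b_n>0$, we show that $\Psi_f(\kappa)-F(a_n,b_n,\kappa)\to0$, even if $b_n\to0$.

Since $\|H_0/b_n\|_F\le\sqrt n$, the pair $y=(\eta/\sigma,\ \xi_\perp/(b_n\sigma))$ is admissible, and $\|\nabla y^{(i)}\|_2\le C$. Hence, the Gram matrix $\Gamma_n$ of the vectors $(g[y^{(i)}]-\nabla y^{(i)}(u_0))/\sqrt n$ converges in law to $\Gamma$. The event in Definition 1 is
$$\operatorname{tr}(B_n\Gamma_n)\ge0,\qquad B_n=\operatorname{diag}(\kappa^2,0)-(a_n,b_n)^{\mathsf T}(a_n,b_n)\neq0,$$
while $F(a_n,b_n,\kappa)=\mathbb P(\operatorname{tr}(B_n\Gamma)\ge0)$. Along any subsequence on which $B_n/\|B_n\|$ converges, the two probabilities have the same limit, because $\Gamma$ has a density. Together with (8), this proves (ii). $\square$

**Example 2.** The function tested in [11] has $L=4.3014$, and its Hessian satisfies $\operatorname{tr}H=2$, $\sum_iH_{ii}^2=20$, and $\sum_{i\ne j}H_{ij}^2=12$. Add up copies of it on disjoint groups of five variables, and sample in a box. By (9), $a\approx0.093$ and $b^2\approx0.532$, so the confidence level at $\kappa=1$ tends to about 65.0%. The figure of 87.8% in [11] refers to a single copy, with ill-conditioned sets discarded.

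### 4.2 Ball Sampling

The Euclidean ball is the usual trust region in DFO. Its random points lie close to one sphere, so their circumradius stays small even when they are badly conditioned.

**Theorem 3.** *Let the sample points be uniform in the ball, and let $f$ be quadratic with Hessian $H$, $\|H\|\le L$. Let $H_0=H-(\operatorname{tr}H/n)I$. If $\|H_0\|_F/L\to\infty$, then $\Psi_f(\kappa)\to0$ for every fixed $\kappa$.*

**Proof.** Here, $\eta=(\|x\|^2-n)/2\le1$, and
$$\mathbb P(1-\eta>t)=\bigl(1-2t/(n+2)\bigr)_+^{n/2}\le e^{-t/3}.$$
Rotational invariance gives $a=\operatorname{tr}H/n$ and $\xi_\perp=\frac12x^{\mathsf T}H_0x$, with
$$\sigma^2=\frac n{n+4},\qquad \|\xi_\perp\|_2^2=\frac{n+2}{2(n+4)}\|H_0\|_F^2.$$
By the tail bound and (2), the pair $(\eta/\sigma,\ \xi_\perp/\|\xi_\perp\|_2)$ is admissible. Lemma 3 gives
$$g[\eta]=O_P(\sqrt n),\qquad \frac{\|g[\xi_\perp]\|}{\sqrt n\,\|\xi_\perp\|_2}\Rightarrow\frac1{|Z_2|}.$$
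Thus, $T_r=O_P(\sqrt n)$, whereas $\|\epsilon_t(u_0)\|/\sqrt n\to\infty$ in probability. $\square$

### 4.3 A Guarantee in Every Dimension

The failure probability $1/(1+\kappa^2)$ in Theorem 2(i) is a limit. Up to a constant, it bounds the failure probability for every $n$.

**Theorem 4.** *There is an absolute constant $C$ such that, for Gaussian sampling in any dimension, any $f$ satisfying Assumption 2, and any $\kappa>0$,*
$$\mathbb P\bigl(\|\epsilon_t(u_0)\|>\kappa T_r\bigr)\le C/\kappa^2 .$$

The exponent 2 is optimal by Theorem 2. It arises because a large ratio requires two coincidences, as in Example 1: the simplex must be almost flat, and its flattened vertices must almost lie on a sphere.

**Proof.** By Lemma 2, we may assume $n\ge3$. Since $r\ge\|u_1-u_2\|/2$, independence and Lemma 1(ii) give
$$\mathbb E\bigl[\|\nabla\xi(u_0)\|^2/r^2\bigr]\le Cn/(n-2)\le C.$$
By Markov's inequality, it suffices to bound $\mathbb P(\|g[\xi]\|>2\kappa r)$.

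Fix $2\le k<n$, and put $m=n-k$. Let $\Pi$ be the orthogonal projector onto $V=\operatorname{span}\{u_j-u_0:j\le k\}$. Let a bar denote the average over $j=0,\dots,k$. Define
$$g'=\Pi g[\xi],\qquad c'=\Pi u_c,\qquad r'=\|\Pi(u_c-u_0)\|,$$
$$N=\sqrt n+|\bar\xi|+\|g'\|(1+\|\bar u\|),\qquad J=\min\{r',\,1+\|c'\|\}.$$
These quantities depend only on $u_0,\dots,u_k$, and $r'$ is the circumradius of that face. The proof has three steps.

**1.** We first show that
$$\mathbb P(\|g[\xi]\|>2\kappa r)\le C_m\,\kappa^{-2}\,\mathbb E[N^2/J^2].\tag{10}$$

Let $Y$ be the $m\times m$ matrix whose rows are the $V^\perp$-components of $u_j-u_0$, $j>k$, in an orthonormal basis. The $V^\perp$-components of $g[\xi]$ and $u_c-u_0$ are $Y^{-1}\alpha$ and $Y^{-1}\beta$, where
$$\alpha_j=A(u_j),\qquad A(u)=\xi(u)-\bar\xi-g'^{\mathsf T}(u-\bar u),$$
$$\beta_j=\tfrac12\|\Pi u_j-c'\|^2+\tfrac12\|(I-\Pi)(u_j-u_0)\|^2-\tfrac12r'^2 .$$
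Let $s$ be the least singular value of $Y$, and $v$ a unit vector with $\|Y^{\mathsf T}v\|=s$. Then
$$\|g[\xi]\|\le\|g'\|+\|\alpha\|/s,\qquad r\ge\max\{r',\,|v^{\mathsf T}\beta|/s\}.$$
The event in (10) therefore implies either $\|g'\|>\kappa r'$, which is covered by Markov's inequality, or
$$\max\{sr',\,|v^{\mathsf T}\beta|\}\le\|\alpha\|/\kappa.\tag{11}$$

Choose a two-dimensional subspace $V_0\subset V$ that contains $c'$. For $j>k$, write $u_j=\gamma_j+\hat u_j$, where $\gamma_j$ is the projection onto $V_0\oplus V^\perp$. Condition on the face and on all $\hat u_j$. Then $\gamma=(\gamma_j)_{j>k}$ is standard Gaussian in dimension $m(m+2)$. Taylor's theorem gives
$$\|\alpha\|\le\hat A\,(1+\|\gamma\|)^2,\qquad \hat A=\sum_{j>k}\bigl(1+|A(\hat u_j)|+\|\nabla A(\hat u_j)\|\bigr).$$
Expanding around $u_j$ instead, the $j$th summand is at most $(1+|A(u_j)|+\|\nabla A(u_j)\|)(1+\|\gamma_j\|)^2$. Lemma 1(ii) and Hölder's inequality then yield
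$$\mathbb E[\hat A^2\mid u_0,\dots,u_k]\le C_mN^2.\tag{12}$$

Next, for $M\ge1$, we estimate the Lebesgue measure of
$$\{\gamma:\ \|\gamma\|\le M,\ \ s\le t_1,\ \ |v^{\mathsf T}\beta|\le t_2\}.$$
The two conditions restrict different variables:

- If $s\le t_1$, some row of $Y$ is within $\sqrt m\,t_1$ of the span of the others. This confines one $V^\perp$-component to a slab of width $2\sqrt m\,t_1$.
- Given $Y$, choose $j$ with $|v_j|\ge m^{-1/2}$, and fix all variables except the $V_0$-component of $\gamma_j$. The last condition confines this component to an annulus centered at $c'$, of area at most $4\pi\sqrt m\,t_2$. The disc of radius $M$ about the origin is seen from $c'$ under an angle of at most $CM/(1+\|c'\|)$.

By Fubini's theorem, the measure is at most $C_mM^{C_m}t_1t_2/(1+\|c'\|)$.

Apply this on each shell $M-1\le\|\gamma\|<M$, with $t_2=\hat A(1+M)^2/\kappa$ and $t_1=t_2/r'$. The Gaussian density on the shell is at most $e^{-(M-1)^2/2}$. Summing over $M=1,2,\dots$ bounds the conditional probability of (11) by $C_m\hat A^2/(\kappa J)^2$. With (12), this proves (10).

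**2.** We now bound $\mathbb E[N^2/J^2]$ for large $n$. Fix an absolute constant $m$ such that Lemma A.1 applies with $d=m+1$ for all integers $|p|\le16$. Let $n\ge n_0:=2m+20$.

For scalar admissible data $y$, the space $W_d$ of Appendix A is orthogonal to the vectors $(1,u_j,y_j)$, $j\le k$. Its elements with last entry 1 are the vectors $(-c,-g,1)$ for which $c+g^{\mathsf T}u$ interpolates the data on the face. All of them have $\Pi g=\Pi g[y]$, and one choice is $g=\Pi g[y]$, $c=\bar y-g^{\mathsf T}\bar u$. The shortest has norm $1/\|P_de\|$, where $e$ is the last coordinate vector. Hence,
$$\|\Pi g[y]\|\le1/\|P_de\|\le1+|\bar y|+\|\Pi g[y]\|(1+\|\bar u\|).\tag{13}$$

Apply the left inequality to the data (4). Lemma A.1 gives $\|g'\|_8\le Cn$. Since $k\ge n/2$, all moments of $\|\bar u\|$ are bounded, and so $\|N\|_4\le Cn$.

Apply the right inequality to $y=\eta/\sigma$, for which $\Pi g[y]=c'/\sigma$. It gives
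$$X:=\frac{n}{\sigma+\|c'\|}\le\sqrt{2n}\,\|P_de\|\,\bigl(1+\|\bar u\|+|\bar\eta|/\sigma\bigr).$$
Thus, $\|X\|_{16}\le C$ by Lemma A.1.

If $\|c'\|\ge\sigma$, then $n/(1+\|c'\|)\le2X$. Otherwise, $n\le2X^2$. In addition, $\|c'\|\le\|\bar u\|+r'$ and $r'\ge\|u_1-u_0\|/2$. Therefore,
$$\frac nJ\le(2X+2X^2)\Bigl(1+\frac{2(1+\|\bar u\|)}{\|u_1-u_0\|}\Bigr),$$
and $\|n/J\|_4\le C$. The Cauchy–Schwarz inequality gives $\mathbb E[N^2/J^2]\le C$.

**3.** For $3\le n<n_0$, take $k=2$. Lemma 2, applied in the plane of the face, gives $\|g'\|\le4r'+\|\nabla\xi(u_0)\|$. Since $\|u_1-u_0\|/2\le r'\le\|c'\|+\|u_0\|$, we have
$$r'/J\le1+\|u_0\|,\qquad 1/J\le1+2/\|u_1-u_0\|.$$
In these dimensions, Lemma 1(ii) and Taylor's theorem give $|\xi(u)|+\|\nabla\xi(u)\|\le C(1+\|u\|)^2$. Hence, $N/J$ is at most a fixed polynomial in $\|u_0\|,\|u_1\|,\|u_2\|$ times $1+1/\|u_1-u_0\|$. This is square integrable for $n\ge3$, and (10) completes the proof. $\square$

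## 5 Comparison of Bounds and Sampling Strategies

We first compare the radial bound with the other truncation bounds of [11].

**Remark 2 (Strict bounds).** The square column bound is
$$T_c=\tfrac L2\Bigl(\sum_j\|u_j-u_0\|^4\Bigr)^{1/2}\|U^{-1}\|,$$
and it never exceeds the delta bound. For Gaussian points, the middle factor is of order $n^{3/2}$. On vectors with zero sum, $U$ acts as an $n\times(n-1)$ standard Gaussian matrix. By the Wishart eigenvalue density (see [8]), the least singular value $s$ of such a matrix satisfies $\mathbb P(s^2>t)=e^{-(n-1)t/2}$. Since $\|U^{-1}\|\ge1/s$ and $T_r=O_P(Ln)$, we obtain $T_r/T_c=O_P(1/n)$.

**Remark 3 (Simplex bound).** The *simplex bound* $T_s$ is $L$ times the distance from $u_c$ to the simplex. By (2), $\mathbb P(\|x\|^2>2n)\le C/n^2$, so the simplex has diameter $O_P(\sqrt n)$. Under Assumption 3, this is $o_P(r)$. Hence, Theorem 1 also holds with $T_s$ in place of $T_r$, and with any point of the simplex in place of $u_0$.

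In [11, 12], the radial bound also enters a constraint on the sample set. The joint law (6) shows what such a constraint does to random sets.

**Corollary 1 (Screening by the radial bound).** *Under the assumptions of Theorem 1 with $b>0$, for all $z,\kappa>0$,*
$$\lim_{n\to\infty}\mathbb P\Bigl(\|\epsilon_t(u_0)\|\le\kappa T_r\ \Big|\ T_r\le\frac{L\sigma\sqrt n}{z}\Bigr)\le\exp\Bigl(-\frac{b^2z^2}{2\kappa^2}\Bigr).$$

**Proof.** By (6), the limit is $\mathbb P(|a+b\zeta|\le\kappa\mid|Z_2|\ge z)$. Since $|a+b\zeta|\ge b|Z_2|/R$, it is at most $\mathbb P(R\ge bz/\kappa)$, which is the stated value. $\square$

**Example 3.** Take Gaussian points, $\kappa=1$, and the extremal function of Theorem 2. The limit in Corollary 1 is then
$$\mathbb P\bigl(R^2\ge Z_1^2+Z_2^2\ \big|\ |Z_2|\ge z\bigr)=\frac{\mathbb P(|Z_2|\ge\sqrt2z)}{2\,\mathbb P(|Z_2|\ge z)}.$$
Keeping the tenth of the sample sets with the smallest radial bound corresponds to $z\approx1.645$. This lowers the confidence level from 50% to about 10%.

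By contrast, placing the reference point at the center of the sampling region makes the radial bound reliable, even in a ball.

**Theorem 5.** *Let $u_0=0$, let $u_1,\dots,u_n$ be drawn as in Assumption 1, and let Assumption 2 hold. Then, for every $\kappa>1$, $\inf_f\Psi_f(\kappa)\to1$ as $n\to\infty$.*

**Proof.** Take any sequence of functions. We may assume $f(0)=0$ and $\nabla f(0)=0$, so that $|f|\le q$. Write $f=\mathbb Ef+v^{\mathsf T}u+\xi$. Then $|\mathbb Ef|\le n/2$ and $\|v\|\le\|q\|_2\le Cn$.

Put $g_0[y]=U^{-\mathsf T}(y_1,\dots,y_n)^{\mathsf T}$. For the data (4), the space orthogonal to the $n$ vectors $(1,u_j,y_j)$, $j\ge1$, has the basis $(1,-g_0[1],0)$ and $(0,-g_0[y_\pm],1)$. Theorem A.1 gives
$$\|g_0[1]\|/\sqrt n\Rightarrow1/|Z_2|,\qquad g_0[\xi]=O_P(n).$$
Applying this to both $f$ and $q$, we find
$$\epsilon_t(0)=(\mathbb Ef)\,g_0[1]+O_P(n),\qquad u_c=\tfrac n2\,g_0[1]+O_P(n).$$
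Therefore, $\|\epsilon_t(0)\|/T_r=2|\mathbb Ef|/n+o_P(1)\le1+o_P(1)$. $\square$

This reliability has a price, since the circumradius is now of order $n^{3/2}$.

## 6 Conclusions

We have determined how often the radial bound holds on random sample sets in high dimension. For Gaussian points, a safety factor of 4.36 gives a limiting level of 95% for every function with Lipschitz gradient. A safety factor independent of $n$ achieves any prescribed level below one in all dimensions.

The level depends strongly on how the points are chosen. In the worst case, it is lower in a box and vanishes in a ball. Screening for a small circumradius can also drive it to zero. These statements concern random sample sets. They do not cover the iterates of the algorithm in [11], whose constraint includes a noise term as well.

Three questions remain open: the best constant in Theorem 4, the endpoint $\kappa=1$ in Theorem 2(i), and the worst case over nonquadratic functions in a box.

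## Appendix A: Null Spaces of Random Interpolation Conditions

Let Assumption 1 hold, let $y$ be admissible, and let $D=n+1+\ell$ be the dimension of $w=(1,x,y)$. We call independent copies of $w$ *rows*. Up to $n+1$ rows are linearly independent almost surely, because $x$ has a density. For $2\le d\le D$, let $W_d$ be the orthogonal complement of the first $D-d$ rows, and let $P_d$ be its orthogonal projector.

The idea of projecting the last few rows onto the complement of the others comes from Tao and Vu [16], and is also used in [14]. We replace their use of independent entries by recursions in $d$ and by the Stein kernel (3).

Condition on the rows that define $W_d$, and let $w$ be the next row. Put
$$S=\|P_dw\|^2,\qquad z=P_dw/\sqrt S,$$
so that $P_{d-1}=P_d-zz^{\mathsf T}$. Lemma 1(i) gives $\|S-d\|_p\le C_p\sqrt d$. Taking $p=8$ yields
$$\mathbb P(S<d/4)\le Cd^{-4}.\tag{A.1}$$

For a unit vector $v\in W_d$, let $t=(v^{\mathsf T}z)^2=(v^{\mathsf T}w)^2/S\in[0,1]$. Then
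$$\|t\|_4\le C/d,\qquad \mathbb Et=1/d+O(d^{-3/2}).\tag{A.2}$$
The first estimate follows from (A.1) and Lemma 1(i). The second follows from $\mathbb E(v^{\mathsf T}w)^2=1$, the identity $t-(v^{\mathsf T}w)^2/d=t(d-S)/d$, and the Cauchy–Schwarz inequality.

**Lemma A.1.** *Let $e$ be a fixed unit vector, and put $X_d=(D/d)\|P_de\|^2$. For each integer $p\ge0$, there are constants $d_p,C_p$ such that*
$$|\mathbb EX_d^p-1|\le C_pd^{-1/2},\qquad d_p\le d\le D.$$
*If $x$ is Gaussian, this also holds for negative integers $p$. In particular, $\mathbb E\|P_de\|^2\le Cd/D$ for all $d\ge2$.*

**Proof.** Take $v=P_de/\|P_de\|$, or any unit vector in $W_d$ if $P_de=0$. Then $X_{d-1}=X_d(1-t)/(1-1/d)$.

For $p\ge0$, we have $|(1-t)^p-1+pt|\le C_pt^2$. By (A.2), the conditional expectation of $X_{d-1}^p$ is $X_d^p(1+O(d^{-3/2}))$, with a deterministic implied constant. Since $X_D=1$, multiplying these factors proves the claim.

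For $p<0$, the remainder is at most $C_pt^2(1-t)^{p-2}$. It suffices to bound a fixed moment of
$$\frac1{1-t}=\frac S{S-(v^{\mathsf T}w)^2}.$$
The denominator is the squared norm of the projection of $w$ onto $W_d\cap v^\perp$. This space contains a subspace of dimension $d-4$ made of vectors supported on the $x$-coordinates. For Gaussian $x$, the denominator is thus at least a chi-squared variable with $d-4$ degrees of freedom. Hölder's inequality gives the required bound for $d\ge d_p$.

The last assertion follows from the case $p=1$ and the inclusions $W_{d-1}\subset W_d$. $\square$

**Lemma A.2.** *For a fixed square matrix $B$, let $\Phi_d(B)=\min_\lambda\|P_d(B-\lambda I)P_d\|_F^2$. Then $\mathbb E\Phi_d(B)\le C(d/D)^2\|B\|_F^2$.*

**Proof.** Condition on $W_d$. Let $B_0=P_d(B-\lambda I)P_d$ attain the minimum, so that $\operatorname{tr}B_0=0$. Deleting the row and the column in direction $z$ gives
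$$\Phi_{d-1}\le\Phi_d-\|B_0z\|^2-\|B_0^{\mathsf T}z\|^2+(z^{\mathsf T}B_0z)^2 .$$
Apply (A.2) to the singular vectors of $B_0$. Each of the two subtracted terms then has mean $\Phi_d\,(1/d+O(d^{-3/2}))$. By Lemma 1(i) and (A.1), the last term has mean at most
$$16d^{-2}\,\mathbb E(w^{\mathsf T}B_0w)^2+\Phi_d\,\mathbb P(S<d/4)\le C\Phi_d/d^2.$$
Thus, $\mathbb E\Phi_{d-1}\le\exp(-2/d+Cd^{-3/2})\,\mathbb E\Phi_d$. Iterating from $d=D$ proves the lemma. $\square$

**Lemma A.3.** *Let $\varphi$ be the characteristic function of $w$, and let $d=\lceil n^{1/4}\rceil$. For every fixed $\rho>0$,*
$$\sup_{t\in W_d,\ \|t\|\le\rho}\bigl|\varphi(t)-e^{-\|t\|^2/2}\bigr|\to0\quad\text{in probability}.$$

**Proof.** Let $x^\circ=(0,x,0)$, and let $\psi$ be its characteristic function. For $t\in W_d$,
$$|\varphi(t)-\psi(t)|\le\|t\|\Bigl(\sum_e\|P_de\|^2\Bigr)^{1/2},$$
where $e$ runs over the coordinate vectors of $(1,y)$. By Lemma A.1, this is $o_P(1)$, uniformly for $\|t\|\le\rho$.

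Let $\tau^\circ$ be the Stein kernel padded with zeros. By (3),
$$\nabla\psi(t)=-\mathbb E_x\bigl[\tau^\circ(x)\,t\,e^{it^{\mathsf T}x^\circ}\bigr],$$
where $x$ is independent of the rows. Let $v\in W_d$ be a unit vector orthogonal to $t\in W_d$. For every $\lambda$, we have $v^{\mathsf T}\tau^\circ t=v^{\mathsf T}P_d(\tau^\circ-\lambda I)P_d\,t$. Hence,
$$|v^{\mathsf T}\nabla\psi(t)|\le\|t\|\,\Theta,\qquad \Theta=\mathbb E_x\sqrt{\Phi_d(\tau^\circ(x))}.$$
By Lemma A.2 and (3), $\mathbb E\Theta^2\le Cd^2/n\to0$.

Integrating along great circles shows that $\psi$ varies by at most $\pi\rho^2\Theta$ on each sphere of radius $s\le\rho$ in $W_d$. Thus, $\varphi$ is uniformly within $o_P(1)$ of its spherical averages.

We finish with the classical argument for random projections [6]. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let $\gamma$ be standard Gaussian in $\mathbb R^d$, with $\theta,\gamma,w$ independent. Given $W_d$, the average of $\varphi$ over the sphere of radius $s$ is $\mathbb E\cos(s\sqrt S\,\theta_1)$. On the other hand, $e^{-s^2/2}=\mathbb E\cos(s\|\gamma\|\theta_1)$. The difference is at most
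$$s\,\mathbb E\bigl|\sqrt S-\|\gamma\|\bigr|\ \mathbb E|\theta_1|\le C\rho/\sqrt d.\qquad\square$$

**Theorem A.1.** *Let $E$ be a deterministic $D\times2$ matrix with orthonormal columns, and let $G$ be a $2\times2$ standard Gaussian matrix. As $n\to\infty$,*
$$D\,E^{\mathsf T}P_2E\Rightarrow GG^{\mathsf T}.$$
*Consequently, if the columns of $N$ form a basis of $W_2$ with $E^{\mathsf T}N=I$, then $N^{\mathsf T}N/n\Rightarrow(GG^{\mathsf T})^{-1}$.*

**Proof.** Fix a large integer $k$, and put $M_k=(D/k)E^{\mathsf T}P_kE$. Lemma A.1 with $p=1,2$, together with polarization, gives
$$\mathbb E\|M_k-I\|^2\le Ck^{-1/2},\tag{A.3}$$
uniformly in $n$.

By the polar decomposition, we can choose a $D\times k$ matrix $Q$, depending only on $W_k$, whose columns form an orthonormal basis of $W_k$ and for which
$$\sqrt{D/k}\;Q^{\mathsf T}E=\begin{pmatrix}M_k^{1/2}\\0\end{pmatrix}.$$

Let $Y$ be the $(k-2)\times k$ matrix with rows $w_j^{\mathsf T}Q$, where $w_j$ runs over the last $k-2$ rows. The characteristic function of $Y$ at $(t_1,\dots,t_{k-2})$ is $\mathbb E\prod_j\varphi(Qt_j)$. For large $n$, the space $W_k$ is contained in the space of Lemma A.3. Hence, $Y$ converges in law to a standard Gaussian matrix.

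Let $\Lambda$ be the upper left $2\times2$ block of the projector onto $\ker Y$. Since $W_2=Q\ker Y$,
$$D\,E^{\mathsf T}P_2E=M_k^{1/2}(k\Lambda)M_k^{1/2}.$$
The projector onto the kernel is continuous at matrices of full rank, and the kernel of a standard Gaussian matrix is uniformly distributed. Therefore, as $n\to\infty$,
$$k\Lambda\Rightarrow G\,(G_k^{\mathsf T}G_k/k)^{-1}G^{\mathsf T},$$
where $G_k$ is a $k\times2$ standard Gaussian matrix whose first two rows form $G$. As $k\to\infty$, this limit tends to $GG^{\mathsf T}$.

By (A.3), the two factors $M_k^{1/2}$ are negligible when first $n$ and then $k$ tend to infinity. The approximation theorem for weak convergence [2, Theorem 3.2] gives the first claim. The second follows from $P_2=N(N^{\mathsf T}N)^{-1}N^{\mathsf T}$ and the almost sure invertibility of the Wishart matrix $GG^{\mathsf T}$ (see [7]). $\square$
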